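# An order–degree condition for global convergence of Gauss–Seidel–Newton methods on reducible polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block lower triangular nonlinear system can be solved one block at a time, which is the nonlinear Gauss–Seidel method. It can also be solved by sweeps that take a few Newton steps on every block, which is the Gauss–Seidel–Newton method. This paper asks whether the sweeps lose any global convergence. We consider real or complex polynomial systems with nondegenerate diagonal blocks of any size. Suppose that the local convergence order of each nonlinear block exceeds an explicit bound on the algebraic degree of the iteration on every later nonlinear block. Then Gauss–Seidel–Newton converges to a nonsingular solution from almost every starting point if and only if nonlinear Gauss–Seidel does. No line search, convexity, or hyperbolicity is needed. The condition is nearly sharp for scalar blocks. If the second of two such blocks has degree $d$ and takes one step per sweep, order greater than $d$ in the first block suffices. At order $d-4$ or less, the iterates can diverge from an open set on which nonlinear Gauss–Seidel converges. No choice of one inner iteration count for all blocks rules this out.

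**Key words.** block triangular decomposition, Gauss–Seidel–Newton method, almost everywhere convergence, Remez inequality, shadowing

**AMS subject classifications.** 65H10, 37F80, 41A17

## 1. Introduction.

We study iterative methods for the reducible system

$$F_i(x_1,\dots,x_i)=0,\qquad i=1,\dots,m,\tag{1.1}$$

where $x_i$ and $F_i$ take values in $\mathbb K^{n_i}$, and $\mathbb K$ is $\mathbb R$ or $\mathbb C$. Dennis, Martínez, and Zhang [4] proposed sweeping through (1.1) with $q$ inner Newton-type steps on each block, and proved local convergence of order $q+1$. Their experiments include runs that diverge for $q>2$ although solving the blocks one after another succeeds. They also report gains from letting $q$ vary with the block.

This raises a global question. Suppose that solving the blocks one after another works from almost every starting point. Must the sweeps also work from almost every starting point?

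One might expect so, since the earlier blocks converge quadratically and each later block soon sees almost the right equations. But the later iterates may still be far from a root at that time. They may pass close to singular Jacobians, where the remaining error is greatly amplified, and nothing obviously stops this from happening again and again.

For polynomial systems, the answer depends on two growth rates. If the earlier blocks converge with order $p$, their error after $k$ sweeps is at most about $\exp(-cp^k)$. If the iteration on a later block has degree $D$, we show that its amplification along almost every trajectory is eventually below every fixed power of $\exp(\beta^k)$, for any $\beta>D$. When $p>D$, almost every trajectory is therefore asymptotic to a trajectory computed with the exact values of the earlier blocks. Almost everywhere convergence then passes in both directions between the two methods. When $p$ is too small, we construct systems for which the answer to the question is no.

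The positive results assume that each diagonal block is polynomial and that its iteration map is nondegenerate in a sense given in §3. We make no assumption about the dynamics of that map. All statements refer to exact arithmetic.

Earlier global results for such methods are of a different kind. The monotone theory in Ortega and Rheinboldt [14] uses convexity and sign conditions. Krejić and Martínez [12] globalize a block inexact-Newton method by safeguarding its steps. For explicit recurrences, where the diagonal Jacobian blocks are identities, Newton-like methods terminate finitely; see Gonzalez [7]. For unmodified Newton iteration, the classical almost everywhere result is Barna's theorem [1] on real-rooted polynomials in one variable. De Leo [3] gives numerical evidence for an analogue in the plane.

The closest work we know concerns skew products in complex dynamics. Lilov [13], Ji [9], and Ji and Shen [11] exclude wandering Fatou components near an attracting invariant fiber, under various hypotheses. Ji [10] proves that the Julia set there has measure zero if the fiber map is nonuniformly hyperbolic. In these theorems the fiber has dimension one and its maps are polynomials of constant degree. Block Newton maps are rational, act in several variables, have points of indeterminacy, and may lose degree in the limit. Our theorem allows all of this, at the price of the condition $p>D$.

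We take from [10], [11] the plan of first showing, by the Borel–Cantelli lemma, that typical trajectories approach the critical set slowly. Our volume bound is a real, nonautonomous counterpart of estimates for a single complex map, such as those of Favre and Jonsson [6] and Guedj [8]. The regime in which the order of the base exceeds the degree of the fiber is also studied, for holomorphic germs in two variables, by Dujardin, Favre, and Ruggiero [5].

In §2 we define the methods. Section 3 states the convergence results, and §4 shows how far their main hypothesis is necessary. Section 5 summarizes what remains open. The proofs are in the Appendix.

## 2. Gauss–Seidel–Newton vs. nonlinear Gauss–Seidel.

Let each $F_i$ be polynomial, and let $d_i\ge1$ be its total degree in the variables $x_i$ alone. We call block $i$ *affine* if $d_i=1$ and *nonlinear* otherwise. Write $\bar x_i=(x_1,\dots,x_i)$ and $J_i=\partial F_i/\partial x_i$. Norms are Euclidean, and vol denotes Lebesgue outer measure.

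### 2.1. The sweeps.

Fix inner iteration counts $q_1,\dots,q_m\ge1$. Given a value $\xi$ of $\bar x_{i-1}$ and a point $y^{(0)}=y$, we take either *Newton steps*

$$y^{(\nu+1)}=y^{(\nu)}-J_i(\xi,y^{(\nu)})^{-1}F_i(\xi,y^{(\nu)})\tag{2.1}$$

or *stationary steps*

$$y^{(\nu+1)}=y^{(\nu)}-J_i(\xi,y^{(0)})^{-1}F_i(\xi,y^{(\nu)}).\tag{2.2}$$

Set $\Phi_i(\xi,y)=y^{(q_i)}$. The Gauss–Seidel–Newton method is

$$x_i^{k+1}=\Phi_i(\bar x_{i-1}^{k+1},x_i^k),\qquad i=1,\dots,m,\quad k=0,1,\dots.\tag{2.3}$$

With stationary steps and equal $q_i$, this is method (4.3) of [4]. The two kinds of step agree when $q_i=1$. A run that meets a singular matrix is undefined and counts as a failure.

### 2.2. Nonlinear Gauss–Seidel.

A *partial solution* of length $i$ is a zero of $F_1,\dots,F_i$ at which $J_1,\dots,J_i$ are nonsingular. The empty vector is the partial solution of length zero. There are finitely many of each length. Each partial solution $\xi^*$ of length $i-1$ defines a *diagonal iteration*

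$$w^{k+1}=\Phi_i(\xi^*,w^k).\tag{2.4}$$

Nonlinear Gauss–Seidel runs (2.4) on block 1 from $x_1^0$ to its limit, then on block 2 from $x_2^0$, and so on. We say that it converges if every stage converges to a nonsingular root.

Every partial solution is reached from an open set. Hence nonlinear Gauss–Seidel converges from almost every $x^0$ exactly when every diagonal iteration converges to a nonsingular root from almost every point.

### 2.3. Order and degree.

A *rational map of degree at most $D$* on $\mathbb K^n$ is a pair $G=(P,\Delta)$ of a vector polynomial and a scalar polynomial, both of degree at most $D$. It acts by $G(y)=P(y)/\Delta(y)$ wherever $\Delta(y)\ne0$. We do not cancel common factors, and $\|G-\tilde G\|$ is the distance between coefficient vectors.

The map is *dominant* if the polynomial

$$R=\det(\Delta P'-P\Delta')=\Delta^{2n}\det G'$$

is not identically zero. A dominant map is a local diffeomorphism off a null set, so it pulls null sets back to null sets.

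For a nonlinear block, define

$$p_i=2^{q_i},\qquad D_i=(1+n_i(d_i-1))^{q_i}\qquad\text{for Newton steps},$$

$$p_i=q_i+1,\qquad D_i=1+n_i(d_i^{q_i}-1)\qquad\text{for stationary steps}.$$

Then $p_i$ is the usual lower bound for the local order of (2.4), and $D_i$ bounds the degree of $\Phi_i(\xi,\cdot)$. See Lemma A1.

## 3. Convergence results.

We make two assumptions.

**(N)** For every $i$ and every partial solution $\xi^*$ of length $i-1$, the map $\Phi_i(\xi^*,\cdot)$ is dominant if block $i$ is nonlinear, and $J_i(\xi^*)$ is nonsingular if block $i$ is affine.

**(O)** $p_j>D_i$ whenever $j<i$ and both blocks are nonlinear.

Dominance holds for a scalar block whenever $F_i(\xi^*,\cdot)$ has degree at least two, because $\Phi_i(\xi^*,y)/y$ then has a limit in $(0,1)$ at infinity. It therefore holds for decoupled systems of such equations. Since it is a nonvanishing condition, it holds for all blocks of a given size and degree $d_i\ge2$ outside a proper algebraic set. It fails for a nonlinear block that contains an affine equation.

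Assumption (O) involves only the $n_i$, $d_i$, and $q_i$. It can always be met by choosing $q_m,q_{m-1},\dots,q_1$ in turn.

**THEOREM 3.1.** *Assume (N) and (O). Then (2.3) converges to a nonsingular solution of (1.1) from almost every starting point if and only if nonlinear Gauss–Seidel does.*

*Proof.* See the Appendix.

The next theorem applies whether or not the diagonal iterations converge almost everywhere. Part (a) says that the sweeps create no new limiting behavior on a set of positive measure. Part (b) compares the sizes of the basins.

Fix a block $i$ and write $\xi^k=\bar x_{i-1}^k$. This sequence depends only on $\xi^0$. For a ball $U$ and a Borel set $T$ in $\mathbb K^{n_i}$, let $W(T,\xi^0)$ be the set of $x_i^0\in U$ for which $x_i^k$ is defined for all $k$ and converges to a point of $T$. Thus $W(T,\xi^*)$ is the corresponding set for (2.4).

**THEOREM 3.2.** *Assume (N) and (O). Let block $i$ be nonlinear, and let $\xi^*$ be a partial solution of length $i-1$. Choose $\beta>D_i$ with $\beta<p_j$ for all nonlinear blocks $j<i$.*

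*(a) Let $Z\subset\mathbb K^{n_i}$ be a null set. For almost every $\xi^0$ such that $\xi^k\to\xi^*$, and then for almost every $x_i^0$, all the iterates $x_i^k$ are defined. Moreover, there are $K$ and a trajectory $(w^k)_{k\ge K}$ of (2.4) with $w^K\notin Z$ and*

$$|x_i^k-w^k|\le\exp(-\beta^k),\qquad k\ge K.$$

*(b) For every ball $U$ there are $C,\alpha>0$ such that, for all $\xi^0$ sufficiently close to $\xi^*$ and all Borel sets $T$,*

$$|\operatorname{vol}W(T,\xi^0)-\operatorname{vol}W(T,\xi^*)|\le C|\xi^0-\xi^*|^\alpha.$$

*Proof.* See the Appendix.

*Remark.* As in [4], the off-diagonal derivatives need not exist. Both theorems remain true if $F_i$ is polynomial in $x_i$ with coefficients that are only locally Lipschitz in $\bar x_{i-1}$, provided that the condition in (N) holds at every $\xi$. This hypothesis takes the place of Lemma A1(iii), which is the only step that needs polynomial coupling.

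Barna's theorem [1] states that, for a real polynomial whose roots are all real and simple, Newton's method converges to a root from almost every real point. Combining it with Theorem 3.1 gives a version in any number of variables.

**COROLLARY 3.3.** *Let $\mathbb K=\mathbb R$ and all $n_i=1$. Suppose that, at every partial solution $\xi^*$ of length $i-1$, the polynomial $F_i(\xi^*,\cdot)$ has degree at least two and only real, simple roots. If Newton steps are used and $2^{q_j}>d_i^{q_i}$ for all $j<i$, then (2.3) converges to a solution from almost every point of $\mathbb R^m$.*

These results rest on a theorem about arbitrary rational maps.

**THEOREM 3.4.** *Let $G,G_0,G_1,\dots$ be dominant rational maps of degree at most $D$ on $\mathbb K^n$, and let $\beta>D\ge2$. Consider $y_{k+1}=G_k(y_k)$.*

*(a) Suppose that $\|G_k-G\|=O(\exp(-cp^k))$ for some $c>0$ and $p>\beta$, and let $Z$ be a null set. For almost every $y_0$, all $y_k$ are defined, and there are $K$ and a $G$-trajectory $(w_k)_{k\ge K}$ with $w_K\notin Z$ and $|y_k-w_k|\le\exp(-\beta^k)$ for $k\ge K$.*

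*(b) For every ball $U$ there are $C,\alpha,\eta_0>0$, independent of the $G_k$, with the following property. Suppose that $0<\eta\le\eta_0$ and $\|G_k-G\|\le\eta^{\beta^k}$ for all $k$. Then, for every Borel set $T$, the sets of points in $U$ whose trajectories converge to a point of $T$ under $(G_k)$ and under $G$ differ in volume by at most $C\eta^\alpha$.*

*Proof.* See the Appendix.

## 4. Divergence results.

The inequality $p>D$ in Theorem 3.4(a) cannot be weakened. For $1<p<D$, take

$$G(y)=y/2,\qquad G_k(y)=y/2+\exp(-p^k)y^D.$$

Every $G$-trajectory tends to zero. By induction, however, $y_k\ge\exp(p^k/(D-p))$ for all $k$ if this holds for $k=0$. For $p=D$, take

$$G(u,v)=(u^D,v/2),\qquad G_k(u,v)=(u^D,\ v/2+\exp(-D^k)u^D).$$

Then $v_k\to\infty$ whenever $u_0>e$ and $v_0>0$, although the second coordinate of every $G$-trajectory tends to zero.

Those maps were not built from Newton steps. The next theorem shows that the obstruction also occurs in (2.3), even when every diagonal problem is $y^2=1$.

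**THEOREM 4.1.** *Let $m=2$, $n_1=n_2=1$, and $F_1=x_1^2-1$. Fix $q_1$, $q_2$, and one kind of inner step. Let $a\ge2$ and $b$ be integers with either $b\ge2$, or $b=0$ and $q_2=1$. Set*

$$\rho=\begin{cases}a-1,&q_2=1,\\ (a-1)b^{q_2-1},&q_2>1,\ \text{Newton steps},\\ (a-1)q_2,&q_2>1,\ \text{stationary steps}.\end{cases}$$

*If $\rho>p_1$, there is a real polynomial $F_2$ with $d_2=a+b+2$ and $F_2(\pm1,x_2)=x_2^2-1$ such that (2.3) gives*

$$x_1^k\to1,\qquad x_2^k\to+\infty$$

*from every point of a nonempty open subset of $(1,\infty)^2$.*

*Proof.* See the Appendix.

These systems satisfy (N). Nonlinear Gauss–Seidel converges on them from all of $(1,\infty)^2$. With Newton steps, it converges from every real point with $x_1x_2\ne0$. For the basic method $q_1=q_2=1$, the construction gives

$$F_1=x_1^2-1,\qquad F_2=x_1^2\left[x_2^2\bigl(1-(x_1^2-1)x_2\bigr)^4-1\right]+\tfrac14(x_1^2-1)^2x_2.$$

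Different choices of $a$ and $b$ give the following comparisons with (O).

1. If $q_2=1$, then (O) reads $p_1>d_2$. Taking $b=0$ gives divergence whenever $p_1\le d_2-4$.
2. With Newton steps, (O) reads $q_1>q_2\log_2d_2$. Taking $a=2$ gives divergence whenever $d_2\ge6$ and $q_1<(q_2-1)\log_2(d_2-4)$.
3. If $q_1=q_2$, then $a=4$, $b=2$ gives divergence with $d_2=8$. This holds for every common value of the counts and for both kinds of step.
4. With Newton steps, $a=5$, $b=4$ gives divergence whenever $q_1<2q_2$. The example can be placed at any two consecutive positions among decoupled blocks. So a schedule that makes Theorem 3.1 true for all systems satisfying (N) with scalar blocks and $d_i\le11$ must have $q_{i-1}\ge2q_i$, and hence $q_1\ge2^{m-1}$.

## 5. Summary and future research.

For nondegenerate polynomial blocks, Gauss–Seidel–Newton has the same almost everywhere convergence as nonlinear Gauss–Seidel, provided that the order of the earlier blocks exceeds the degree of the later ones. The inner iteration counts that ensure this grow quickly toward the first block. For Newton steps, geometric growth is both sufficient and necessary in the worst case, once the blocks have bounded size and degrees up to a fixed $d\ge11$ are allowed.

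We have not shown that the dependence of $D_i$ on the block size is sharp. For stationary steps with $q_2>1$, our sufficient value of $q_1$ is exponential in $q_2$, while our examples only force linear growth. The examples also rely on a drop in degree at the partial solution, and much smaller counts may suffice for typical systems. Finally, nonlinear blocks that contain affine equations would require a version of Theorem 3.4 for maps that are not dominant.

## A. Proofs of the results.

**LEMMA A1.** *Let $\xi^*$ be a partial solution of length $i-1$.*

*(i) For a nonlinear block $i$, the map $\Phi_i(\xi,\cdot)$ is rational of degree at most $D_i$, with coefficients polynomial in $\xi$. Its denominator vanishes exactly where an inner step is undefined.*

*(ii) Let $p>1$ satisfy $p\le p_j$ for all nonlinear blocks $j<i$. There is $C_0\ge1$ such that $C_0|\xi^0-\xi^*|<1$ implies*

$$|\xi^k-\xi^*|\le(C_0|\xi^0-\xi^*|)^{p^k}.$$

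*(iii) Under (N), for almost every $\xi^0$, the condition that (N) imposes at $\xi^*$ also holds at every $\xi^k$.*

*Proof.* (i) Drop the index $i$, and put $\delta=n(d-1)$ and $\Delta=\det J$. In the variable $y$, the degree of $\Delta$ is at most $\delta$, and that of $\operatorname{adj}J$ is at most $\delta-d+1$. One step is $(y\Delta-(\operatorname{adj}J)F)/\Delta$, which has degree at most $1+\delta$.

For Newton steps, homogenize this pair to degree $1+\delta$ and compose it $q$ times. The homogenized denominator is divisible by the homogenizing variable. The final denominator therefore vanishes exactly when one of the steps is undefined.

For stationary steps, put $e_0=0$ and $e_{\nu+1}=de_\nu+1$. We claim that $y^{(\nu)}=P_\nu/\Delta^{e_\nu}$ with $\deg P_\nu\le1+\delta e_\nu$. If this holds for $\nu$, then $\Delta^{de_\nu}F(y^{(\nu)})$ is a polynomial of degree at most $d(1+\delta e_\nu)$. By (2.2),

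$$\deg P_{\nu+1}\le\delta-d+1+d(1+\delta e_\nu)=1+\delta e_{\nu+1}.$$

Finally, $\delta e_q=n(d^q-1)$.

(ii) Near the partial solution, each $\Phi_j$ with $j<i$ is Lipschitz. The standard local estimates [14], [4, Theorem 5.3] give

$$\Phi_j(\bar x_{j-1}^*,y)-x_j^*=O(|y-x_j^*|^{p_j})$$

for a nonlinear block. For an affine block the left side is zero. Hence

$$|x_j^{k+1}-x_j^*|\le C\bigl(|\bar x_{j-1}^{k+1}-\bar x_{j-1}^*|+|x_j^k-x_j^*|^p\bigr).$$

Induction on $j$ gives $|\xi^{k+1}-\xi^*|\le C'|\xi^k-\xi^*|^p$, and (ii) follows.

(iii) Each $\xi^k$ is a rational function of $\xi^0$. It is defined at $\xi^0=\xi^*$ and equals $\xi^*$ there. By (N), some coefficient of the polynomial $R$ belonging to $\Phi_i(\xi^k,\cdot)$ is a rational function of $\xi^0$ that is nonzero at $\xi^*$. It is therefore nonzero almost everywhere. For an affine block, use $\det J_i(\xi^k)$ instead. Now take the union of the exceptional sets over $k$. □

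In the next three lemmas, $G=(P,\Delta)$ is a fixed dominant map on $\mathbb K^n$. All maps have degree at most $D$, where $D\ge2$. Put $\ell=(2n+1)D+1$, so that $\deg(\Delta R)\le\ell-1$, and define

$$H(y)=\frac{(1+|y|^2)^{\ell/2}}{|\Delta(y)R(y)|}\in(0,\infty].$$

Upper bounds for the polynomials $\Delta$, $R$, and $\Delta R$ give

$$\max\{|y|,\ |\Delta(y)|^{-1},\ |R(y)|^{-1}\}\le CH(y).\tag{A.1}$$

We use the Remez inequality of Brudnyi and Ganzburg [2]. If $\mathbb B\subset\mathbb R^s$ is a closed ball, $E\subset\mathbb B$ is measurable with positive volume, and $Q$ is a real polynomial of degree at most $r$, then

$$\max_{\mathbb B}|Q|\le\left(\frac{4s\operatorname{vol}\mathbb B}{\operatorname{vol}E}\right)^r\sup_E|Q|.\tag{A.2}$$

Applying it to $|Q|^2$ gives the same inequality for complex polynomials, with $s$ the real dimension.

**LEMMA A2.** *There is $\epsilon_0>0$, and for each ball $U$ there is $C$, with the following property. If $\|A_k-G\|\le\epsilon_0$ for all $k$, then the trajectory $y_{k+1}=A_k(y_k)$ is defined for almost every $y_0$, and*

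$$\operatorname{vol}\{y_0\in U:H(y_k)>X\}\le CX^{-1/(\ell D^k)}\tag{A.3}$$

*for all $k\ge0$ and $X>0$.*

*Proof.* For small $\epsilon_0$, all $A_k$ are dominant, so almost every trajectory is defined.

Let $\mathbb B$ be the closed unit ball of $\mathbb K^{n+1}$. Write $\|Q\|_{\mathbb B}=\max_{\mathbb B}|Q|$, and let $c_1$ be the numerator $4s\operatorname{vol}\mathbb B$ in (A.2). For a map $A=(P_A,\Delta_A)$, let $\hat A$ be the homogeneous polynomial map of degree $D$ on $\mathbb K^{n+1}$ defined by

$$\hat A(t,ty)=t^D(\Delta_A(y),P_A(y)).$$

In the coordinates $(t,y)$, the map $\hat G$ is $(t,y)\mapsto(t^D\Delta(y),G(y))$. Its Jacobian determinant is not identically zero. By homogeneity, $\hat G$ has a regular point in the interior of $\mathbb B$ whose image is also in the interior of $\mathbb B$.

By the inverse function theorem, after decreasing $\epsilon_0$, one fixed ball $\mathbb B_0\subset\mathbb B$ lies in $\hat A(\mathbb B)$ whenever $\|A-G\|\le\epsilon_0$. Put $\kappa=\operatorname{vol}\mathbb B_0/c_1<1$. Then (A.2) gives

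$$\|Q\circ\hat A\|_{\mathbb B}\ge\kappa^{r}\|Q\|_{\mathbb B}\qquad\text{whenever }\deg Q\le r.\tag{A.4}$$

Now let $Q$ be the homogeneous polynomial defined by $Q(t,ty)=t^\ell\Delta(y)R(y)$. Then $H(y)=|z|^\ell/|Q(z)|$ for every nonzero multiple $z$ of $(1,y)$. Set

$$Y_k=\hat A_{k-1}\circ\cdots\circ\hat A_0.$$

Apply (A.4) $k$ times and use $1+D+\cdots+D^{k-1}\le D^k$. This gives

$$\|Q\circ Y_k\|_{\mathbb B}\ge\kappa^{\ell D^k}\|Q\|_{\mathbb B}.$$

There is also $C_1\ge1$ with $|\hat A_j(z)|\le C_1|z|^D$ for all $j$, so $|Y_k|\le C_1^{D^k}$ on $\mathbb B$.

Let $E$ be the set in (A.3), restricted to trajectories that are defined. Choose $t_0>0$, depending only on $U$, so that the cone

$$\hat E=\{(t,ty):y\in E,\ 0<|t|\le t_0\}$$

lies in $\mathbb B$. Its volume is a fixed positive multiple of $\operatorname{vol}E$. For $z=(t,ty_0)\in\hat E$, the vector $Y_k(z)$ is a nonzero multiple of $(1,y_k)$. Thus $|Q\circ Y_k|\le C_1^{\ell D^k}/X$ on $\hat E$.

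The polynomial $Q\circ Y_k$ has degree $\ell D^k$. Applying (A.2) to it gives

$$\operatorname{vol}\hat E\le\frac{c_1C_1}{\kappa}\bigl(X\|Q\|_{\mathbb B}\bigr)^{-1/(\ell D^k)}.$$

This proves (A.3). □

**LEMMA A3.** *There is $\gamma\ge1$ with the following property. Let $M\ge2$ and $H(y)\le2M$. Suppose that $A,B$ are within $M^{-\gamma}$ of $G$, and that $u,v$ are within $M^{-\gamma}$ of $y$. Then $A(u)$ and $B(v)$ are defined, and*

$$|B'(v)^{-1}|\le M^\gamma,$$

$$|A(u)-B(v)|+|A'(u)-B'(v)|\le M^\gamma(|u-v|+\|A-B\|).$$

*Proof.* Since $M\ge2$, every constant is bounded by a fixed power of $M$. By (A.1), so are $|y|$, $|\Delta(y)|^{-1}$, and $|R(y)|^{-1}$.

The quantities $\Delta_A(u)$ and $R_A(u)$ are polynomials in $u$ and the coefficients of $A$. Their Lipschitz constants on the set $|u-y|\le1$, $\|A-G\|\le1$ are therefore bounded by a fixed power of $M$. So, for some fixed $\gamma_1$, their moduli are at least $|\Delta(y)|/2$ and $|R(y)|/2$ on the convex set

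$$|u-y|\le M^{-\gamma_1},\qquad\|A-G\|\le M^{-\gamma_1}.$$

Consider the entries of $A'(u)^{-1}$, and the first derivatives of $A(u)$ and $A'(u)$ with respect to $(u,A)$. Each is a polynomial divided by powers of $\Delta_A(u)$ and $R_A(u)$. On this convex set, all of them are bounded by a fixed power of $M$. The mean value inequality proves the lemma for sufficiently large $\gamma$. □

Set $\lambda=2\gamma+3$ and $L=2\lambda+\gamma+1$. The next lemma constructs the nearby trajectories and controls the distribution of their starting points.

**LEMMA A4.** *Let $M_0\ge8n$ and $M_{k+1}\ge M_k^2$. Suppose that*

$$\|A_k-G\|\le M_k^{-L},\qquad\|B_k-G\|\le M_k^{-L}\qquad\text{for all }k.$$

*Let $\Lambda$ be the set of $y_0$ whose trajectory $y_{k+1}=A_k(y_k)$ satisfies $H(y_k)\le M_k$ for all $k$. There is a map $h:\Lambda\to\mathbb K^n$ such that the trajectory $w_0=h(y_0)$, $w_{k+1}=B_k(w_k)$ is defined and satisfies*

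$$|w_k-y_k|\le1/M_k\qquad\text{for all }k.\tag{A.5}$$

*Moreover, for every set $Z$,*

$$\operatorname{vol}h^{-1}(Z)\le(1+8n/M_0)\operatorname{vol}Z.\tag{A.6}$$

*Proof.* Put $r_k=M_k^{-\lambda}$, and let $V_k$ be the closed ball of radius $r_k$ about $y_k$.

*One step.* Suppose that $H(y_k)\le2M_k$, and let $S$ be $A_k$ or $B_k$. Lemma A3 gives

$$|S'(y_k)^{-1}S'(u)-I|\le M_k^{2\gamma}r_k\le\tfrac12,\qquad u\in V_k.$$

Hence $|S(u)-S(v)|\ge|u-v|/(2M_k^\gamma)$ on $V_k$. By the contraction principle, the image under $S$ of the concentric ball of radius $r_k/2$ contains the ball of radius $r_k/(4M_k^\gamma)$ about $S(y_k)$. Also,

$$|B_k(y_k)-y_{k+1}|+r_{k+1}\le2M_k^{\gamma-L}+M_k^{-2\lambda}\le2M_k^{-2\lambda}\le\frac{r_k}{4M_k^\gamma}.$$

So every point of $V_{k+1}$ has exactly one preimage under $B_k$ in $V_k$, and that preimage lies within $r_k/2$ of $y_k$. The resulting inverse $\psi_k:V_{k+1}\to V_k$ has Lipschitz constant at most $M_k^{\gamma+1}$.

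*Finitely many steps.* Let $\Omega_N$ be the open set of $y_0$ with $H(y_k)<2M_k$ for $0\le k<N$. It contains $\Lambda$. For $y_0\in\Omega_N$, define

$$w_N^N=y_N,\qquad w_k^N=\psi_k(w_{k+1}^N),\qquad h_N(y_0)=w_0^N.$$

The map $h_N$ is smooth. Indeed, when $y_0$ is moved slightly, the local inverses of the $B_k$ give points that depend smoothly on $y_0$. These points stay in the moved balls $V_k$, because $|w_k^N-y_k|\le r_k/2$. By uniqueness, they are the new points $w_k^N$.

The chain rule gives

$$\det h_N'(y_0)=\prod_{k<N}\det\bigl(B_k'(w_k^N)^{-1}A_k'(y_k)\bigr).$$

By Lemma A3, the $k$th matrix differs from $I$ by at most

$$M_k^{2\gamma}(r_k+2M_k^{-L})\le1/M_k.$$

The real dimension is at most $2n$, and $\sum_k1/M_k\le2/M_0$. So the real Jacobian of $h_N$ has modulus at least

$$\prod_k(1-1/M_k)^{2n}\ge1-4n/M_0\ge\tfrac12.$$

The map $h_N$ is also injective. If $h_N(y_0)=h_N(\tilde y_0)$, the two $B$-trajectories coincide. Thus $y_N=\tilde y_N$, and $|y_k-\tilde y_k|\le r_k$ for $k<N$. Since $A_k$ is injective on $V_k$, backward induction gives $y_0=\tilde y_0$. The change of variables formula now yields, for every open set $O$,

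$$\operatorname{vol}h_N^{-1}(O)\le(1+8n/M_0)\operatorname{vol}O.\tag{A.7}$$

*The limit.* Let $y_0\in\Lambda$. Since $M_0\cdots M_{N-1}\le M_N$, we have

$$|w_k^{N+1}-w_k^N|\le(M_k\cdots M_{N-1})^{\gamma+1}r_N\le M_N^{\gamma+1-\lambda}\le1/M_N.$$

Thus $w_k^N$ converges to some $w_k\in V_k$, and $B_k(w_k)=w_{k+1}$. Set $h(y_0)=w_0$. This proves (A.5).

If $O$ is open and $h(y_0)\in O$, then $h_N(y_0)\in O$ for all large $N$. By Fatou's lemma, (A.7) also holds for $h$. Taking the infimum over open sets $O\supset Z$ gives (A.6). □

*Proof of Theorem 3.4.* (a) Put $M_k=\exp(\beta^k)$. Since $\beta>2$, we have $M_{k+1}\ge M_k^2$. Since $p>\beta$, there is $K_0$ such that

$$M_k\ge8n,\qquad\|G_k-G\|\le\min\{\epsilon_0,M_k^{-L}\}\qquad\text{for }k\ge K_0.$$

Apply Lemma A2 to the sequence starting at $K_0$. For every ball $U$,

$$\operatorname{vol}\{y_{K_0}\in U:H(y_k)>M_k\}\le C\exp\bigl(-(\beta/D)^k/\ell\bigr).$$

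The right side is summable because $\beta>D$. By the Borel–Cantelli lemma, almost every $y_{K_0}$ has $H(y_k)\le M_k$ for all large $k$. The first $K_0$ maps are dominant, so the same is true for almost every $y_0$.

For each $K\ge K_0$, apply Lemma A4 starting at time $K$, with $A_k=G_k$ and $B_k=G$. Call the resulting set and map $\Lambda_K$ and $h^{(K)}$. We have shown that almost every $y_0$ has $y_K\in\Lambda_K$ for some $K$.

By (A.6), the preimage of $Z$ under $h^{(K)}$ is null. By dominance, so is the set of $y_0$ whose $K$th iterate lies in that preimage. Remove these countably many null sets. Then (A.5) gives the required trajectory.

(b) Put $M=\eta^{-1/L}$ and $M_k=M^{\beta^k}$. For small $\eta_0$, Lemmas A2 and A4 apply with $(A_k,B_k)=(G_k,G)$, and also with $(A_k,B_k)=(G,G_k)$. In either case,

$$\operatorname{vol}(U\setminus\Lambda)\le C\sum_{k\ge0}M^{-(\beta/D)^k/\ell}\le C'M^{-1/\ell}.$$

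Let $W_A,W_B\subset U$ be the two sets being compared. If $y_0\in W_A\cap\Lambda$, then by (A.5) the $B$-trajectory of $h(y_0)$ has the same limit as the $A$-trajectory of $y_0$. Also $h(y_0)$ lies within $1/M$ of $U$. Thus $h(y_0)$ belongs either to $W_B$ or to a shell around $U$ of volume at most $C''/M$. By (A.6),

$$\operatorname{vol}W_A\le C'M^{-1/\ell}+(1+8n/M)(\operatorname{vol}W_B+C''/M).$$

Interchanging the sequences proves (b), with $\alpha=1/(\ell L)$. □

*Proof of Theorem 3.2.* Choose $p>\beta$ as in Lemma A1(ii), and set

$$G=\Phi_i(\xi^*,\cdot),\qquad G_k=\Phi_i(\xi^{k+1},\cdot).$$

By Lemma A1(i), these maps have degree at most $D_i$, and $\|G_k-G\|\le C|\xi^{k+1}-\xi^*|$ when $\xi^{k+1}$ is near $\xi^*$.

For (a), Lemma A1(iii) makes every $G_k$ dominant for almost every $\xi^0$. If $\xi^k\to\xi^*$, apply Lemma A1(ii) from a sufficiently late index. It gives $\|G_k-G\|=O(\exp(-cp^k))$ for some $c>0$, so Theorem 3.4(a) applies.

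For (b), Lemma A1(ii) gives

$$\|G_k-G\|\le(C'|\xi^0-\xi^*|)^{\beta^k}$$

for all $k$ when $\xi^0$ is close to $\xi^*$. All $G_k$ are then dominant, and Theorem 3.4(b) applies. □

*Proof of Theorem 3.1.* All the convergence sets below are Borel, so Fubini's theorem applies to them.

Suppose that nonlinear Gauss–Seidel converges almost everywhere. We show by induction on $i$ that $\bar x_i^k$ converges to a partial solution for almost every $\bar x_i^0$. The case $i=0$ is empty. For the inductive step, consider each of the finitely many possible limits $\xi^*$ of the first $i-1$ blocks.

If block $i$ is nonlinear, let $Z$ be the null set from which (2.4) fails to converge to a nonsingular root. By Theorem 3.2(a), $x_i^k$ converges to such a root for almost every starting point under consideration.

If block $i$ is affine, Lemma A1(iii) shows that its steps are defined for almost every $\xi^0$. Then $x_i^{k+1}$ is the exact root of $F_i(\xi^{k+1},\cdot)$, and it converges by (N). This completes the induction.

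Conversely, suppose that the diagonal iteration for some $i$ and $\xi^*$ fails on a set of positive measure. By (N), block $i$ is nonlinear. Let $T$ be the set of nonsingular roots of $F_i(\xi^*,\cdot)$, and choose a ball $U$ with

$$\operatorname{vol}W(T,\xi^*)<\operatorname{vol}U.$$

For every $\xi^0$ near $\xi^*$, Lemma A1(ii) gives $\xi^k\to\xi^*$, and Theorem 3.2(b) gives $\operatorname{vol}W(T,\xi^0)<\operatorname{vol}U$. For $x_i^0\in U\setminus W(T,\xi^0)$, the run cannot converge to a nonsingular solution. Hence (2.3) fails on a set of positive measure. □

*Proof of Theorem 4.1.* Write $x=x_1$, $y=x_2$, and $t=x^2-1$. The rational function $\Phi_1$ is odd, so

$$\Phi_1(x)^2-1=\phi(t)$$

for a rational function $\phi$. One Newton step takes $t$ to $t^2/(4(1+t))$. For stationary steps, the errors $e_\nu$ from the root $1$ satisfy

$$e_{\nu+1}=e_\nu\,\frac{2e_0-e_\nu}{2(1+e_0)}.$$

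These formulas show that both iterations decrease to $1$ from every point greater than $1$. They also give $\phi(t)=ct^{p_1}(1+O(t))$ with $c>0$.

Let $\omega$ be the denominator of $\phi$, normalized by $\omega(0)=1$. Choose $t_0\in(0,1/2)$ so that

$$\omega(t)\ne0,\qquad t^{p_1+1/2}\le\phi(t)\le t/2\qquad\text{for }0<t<t_0.$$

Define

$$g(t,y)=y^2(1-ty)^a(1-\phi(t)y)^b,$$

$$F_2=\omega(t)^{b+1}\bigl[g(t,y)+\phi(t)y-1\bigr].$$

This is a polynomial in $(x,y)$ of degree $a+b+2$ in $y$, and it equals $y^2-1$ at $t=0$. The factor $\omega^{b+1}$ does not affect the inner steps.

We claim that, for some $\mu\ge1$ and all $0<t<t_0$, the inner steps from any $y^{(0)}$ with $|1-ty^{(0)}|\le t^\mu$ are defined and satisfy

$$|1-\phi(t)y^{(q_2)}|\le\phi(t)^\mu.\tag{A.8}$$

Put $u=1-ty^{(0)}$ and $v_\nu=1-\phi y^{(\nu)}$. Write $X\preceq Y$ when $|X|\le t^{-C}|Y|$ for a constant $C$ independent of $t$, $y^{(0)}$, and $\mu$. In particular, $1/\phi\preceq1$.

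Let $\sigma_\nu$ be the value of $g_y$ used in step $\nu$. It is evaluated at $y^{(\nu)}$ for Newton steps and at $y^{(0)}$ for stationary steps. Direct substitution gives

$$v_{\nu+1}=\frac{\sigma_\nu v_\nu+\phi\,g(t,y^{(\nu)})}{\sigma_\nu+\phi}.$$

If $|\sigma_\nu|\le\phi/2$, the step is therefore defined, and

$$v_{\nu+1}\preceq|\sigma_\nu v_\nu|+|g(t,y^{(\nu)})|.\tag{A.9}$$

At the first step, $|y^{(0)}|\le2/t$ and $|v_0|\le2$. Both $g$ and $g_y$ are $\preceq u^{a-1}$ there, so $v_1\preceq u^{a-1}$.

If there are further steps, then $b\ge2$. Whenever $|v_\nu|\le1$, we have $|y^{(\nu)}|\le2/\phi$, and hence

$$g(t,y^{(\nu)})\preceq v_\nu^b,\qquad g_y(t,y^{(\nu)})\preceq v_\nu^{b-1}.$$

For Newton steps, (A.9) gives $v_{\nu+1}\preceq v_\nu^b$. For stationary steps, it gives

$$v_{\nu+1}\preceq|u|^{a-1}|v_\nu|+|v_\nu|^2,$$

so that $v_\nu\preceq u^{(a-1)\nu}$ by induction.

At each of these finitely many steps, $\sigma_\nu\preceq u$ and $v_{\nu+1}\preceq u$. Since $|u|\le t^\mu$, the side conditions $|\sigma_\nu|\le\phi/2$ and $|v_{\nu+1}|\le1$ all hold once $\mu$ is large. In every case we obtain $v_{q_2}\preceq u^\rho$. Since $\rho\ge p_1+1$, taking also $\mu\ge2C$ gives

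$$|v_{q_2}|\le t^{\rho\mu-C}\le t^{(p_1+1/2)\mu}\le\phi(t)^\mu.$$

This proves (A.8).

In sweep $k$, the second block uses $\tau_k=(x^{k+1})^2-1$, and $\tau_{k+1}=\phi(\tau_k)$. The conditions

$$x^0>1,\qquad0<\tau_0<t_0,\qquad|1-\tau_0y^0|<\tau_0^\mu$$

define a nonempty open subset of $(1,\infty)^2$. On this set, $\tau_k\to0^+$, and (A.8) gives $|1-\tau_ky^k|\le\tau_k^\mu$ for all $k$. Therefore $x^k\to1$ and $y^k\to+\infty$. □

## REFERENCES

[1] B. Barna, *Über die Divergenzpunkte des Newtonschen Verfahrens zur Bestimmung von Wurzeln algebraischer Gleichungen I–III*, Publ. Math. Debrecen, 3 (1953), 4 (1956), and 8 (1961).

[2] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in $n$ variables*, Math. USSR-Izv., 7 (1973), pp. 345–356.

[3] R. De Leo, *"Simple dynamics" conjectures for some real Newton maps on $\mathbb R^2$*, arXiv:1812.00270, 2018.

[4] J. E. Dennis, Jr., J. M. Martínez, and X. Zhang, *Triangular decomposition methods for solving reducible nonlinear systems of equations*, SIAM J. Optim., 4 (1994), pp. 358–382.

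[5] R. Dujardin, C. Favre, and M. Ruggiero, *Polynomial skew products with small relative degree*, preprint, 2025.

[6] C. Favre and M. Jonsson, *Brolin's theorem for curves in two complex dimensions*, Ann. Inst. Fourier, 53 (2003), pp. 1461–1501.

[7] X. Gonzalez, *Unifying optimization and dynamics to parallelize sequential computation: A guide to parallel Newton methods for breaking sequential bottlenecks*, arXiv:2603.16850, 2026.

[8] V. Guedj, *Decay of volumes under iteration of meromorphic mappings*, Ann. Inst. Fourier, 54 (2004), pp. 2369–2386.

[9] Z. Ji, *Non-wandering Fatou components for strongly attracting polynomial skew products*, arXiv:1802.05972, 2018.

[10] Z. Ji, *Non-uniform hyperbolicity in polynomial skew products*, arXiv:1909.06084, 2019.

[11] Z. Ji and W. Shen, *The wandering domain problem for attracting polynomial skew products*, arXiv:2209.01715, 2022.

[12] N. Krejić and J. M. Martínez, *A globally convergent inexact-Newton method for solving reducible nonlinear systems of equations*, Optim. Methods Softw., 13 (2000), pp. 11–34.

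[13] K. Lilov, *Fatou Theory in Two Dimensions*, Ph.D. thesis, University of Michigan, 2004.

[14] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.
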